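# The worst-case error of imprecise Dirichlet process inference from right-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The imprecise Dirichlet process (IDP) protects survival inferences by spreading $s$ fictitious deaths in the least favorable way. We ask how far the frequentist error of its decisions can exceed the nominal level $\gamma$, and whether a large $s$ removes the excess. We assume continuous lifetimes and independent right censoring, and take the worst case over all sample sizes and distributions. For every fixed $s>0$, the worst-case type-I error of the generalized IDP rank-sum test is
$$\gamma\exp\Big\{(1+o(1))\sqrt{L\,\log L\,\log\log L}\Big\},\qquad L=\log(1/\gamma),\quad \gamma\to0 .$$
The same formula holds for the non-coverage of the lower credible bound for a restricted mean. The lower estimate is uniform in $s$, so below some absolute level no prior strength gives a valid procedure. Without censoring, the one-sample bound with $s=1$ is known to be valid at every level. We show that with censoring this already fails at the 2.5% level, with two patients.

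*Keywords:* Prior near-ignorance; Dirichlet process; Censored data; Restricted mean; Rank-sum test; Finite-sample validity.

## 1. Introduction

A clinician who is told that a difference in survival is robust will expect the claim to be rarely wrong. Mangili, Benavoli, de Campos and Zaffalon [1], extending [2], obtain robustness by considering all Dirichlet process priors of strength $s$ and deciding only when these priors agree. They choose $s$ by simulation, and they propose the largest strength that preserves a decision, $s_{max}$, as a measure of its reliability. It is then natural to expect that a large enough $s$ keeps the error rate below the nominal level.

For one uncensored sample this is true. With $s=1$, the upper posterior probability that a nonnegative mean is at most a given value is the statistic of Gaffke [3]. Vlassis and Thomas [4] proved that it is a valid p-value at every level and sample size (see also [5, Theorem 2.1]). Less is available under censoring. For the survival probability at one time, the IDP interval with $s=1$ is the beta product procedure, which is valid under progressive type II censoring and asymptotically [6]. Simulations support its two-sample version [7], and the related fiducial method has an asymptotic theory [8]. Deviation bounds for Dirichlet posteriors [9, 10] concern complete data. We know of no bound on the error of the censored IDP test that is uniform in the sample sizes and distributions.

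The censored test has a special feature, found in [1, Theorems 3 and 4]: its least favorable prior is spread over the censoring times, instead of sitting at one point. This suggests our question. *Is a fixed prior mass enough when it must be shared among many censoring times, and if not, by how much does it fall short?*

Our first contribution is to show that no mass is enough at small levels. Our second is a matching upper bound, valid for all sample sizes and all independent censoring distributions. Together they give the logarithm of the worst-case inflation of the error, with its leading constant, as the level tends to zero. This constant does not depend on $s$.

## 2. Frequentist error of IDP inferences from right-censored data

Let $X_1,\dots,X_n$ be i.i.d. positive lifetimes with continuous survival function $S$. The follow-up times $Y_i\in(0,\infty]$ are independent of each other and of the lifetimes. Their distributions are arbitrary, and constants are allowed. We observe $Z_i=\min(X_i,Y_i)$ and whether it is a death. The observed death times are denoted by $T_j$.

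The IDP consists of the priors $\mathrm{Dp}(\alpha)$, where $\alpha$ is a measure of mass $s$ on $[0,\infty)$. We write $\Pi_\alpha$ for the posterior and $S^*$ for a draw from it. With respect to $\mathrm{Dp}(\alpha+\sum_j\delta_{T_j})$, the posterior has density proportional to
$$\prod_{i\text{ censored}}S^*(Z_i) \tag{1}$$
[11, 12]. Suprema over $\alpha$ range over the measures for which this is defined, namely those with mass beyond the last censored time. For small $\gamma$ we put
$$L=\log(1/\gamma),\qquad \Delta=\sqrt{L\,\log L\,\log\log L}.$$

### 2.1. Survival means

For a finite measure $w$ without atoms, let $\mu_w(S)=\int S\,dw$. These are the expectations of the bounded, continuous, nondecreasing functions of the lifetime that vanish at zero. Lebesgue measure on a bounded interval $[0,\tau]$ gives the restricted mean.

**Definition 1.** *The one-sided IDP credible set is $\{u:\sup_\alpha\Pi_\alpha(\mu_w(S^*)\le u)>\gamma\}$. We denote by $\mathcal R_1(s,\gamma)$ the supremum of the probability that it misses $\mu_w(S)$, over all $n$, $S$, $w$ and follow-up distributions.* ■

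Without censoring, and for $s\ge1$, this probability is at most $\gamma$ by [4].

**Theorem 1.** *(i) For every fixed $s>0$, $\mathcal R_1(s,\gamma)\le\gamma e^{(1+o(1))\Delta}$ as $\gamma\to0$.*

*(ii) For every $\varepsilon>0$ there is $\gamma_\varepsilon>0$ such that $\mathcal R_1(s,\gamma)\ge\gamma e^{(1-\varepsilon)\Delta}$ for all $\gamma<\gamma_\varepsilon$ and all $s>0$. This remains true if we consider only the restricted mean with a given horizon, and only i.i.d. follow-up times.* ■

All proofs are in Section 5.

### 2.2. Comparison of survival curves

Take two independent samples as above, of sizes $n$ and $n'$, with survival functions $S_1,S_2$ and distribution functions $F_1,F_2$. Let $\theta=P(X<X')=\int S_2\,dF_1$, and let $\theta^*$ be the value of $P(X<X')$ under a posterior draw.

**Definition 2.** *The IDP test [1] declares $\theta>1/2$ when*
$$\bar p=\sup_{\alpha_1,\alpha_2}(\Pi_{\alpha_1}\otimes\Pi_{\alpha_2})(\theta^*\le1/2)<\gamma .$$
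*We denote by $\mathcal R_2(s,\gamma)$ the supremum of the probability of this decision, over all sample sizes, all follow-up distributions and all continuous $S_1,S_2$ with $\theta\le1/2$.* ■

**Theorem 2.** *Both bounds of Theorem 1 hold for $\mathcal R_2(s,\gamma)$. The lower bound remains true if $n=n'$, the first group is uncensored, and the second has i.i.d. follow-up times.* ■

Changing $\gamma$ by a factor $e^{O(\Delta)}$ changes $\Delta$ by a factor $1+o(1)$. We therefore obtain the following.

**Corollary 1.** *There is $\gamma_0>0$ such that, for every $\gamma<\gamma_0$, no prior strength gives the IDP test level $\gamma$ over the class in Definition 2. For fixed $s$ and $\varepsilon>0$ and all sufficiently small $\gamma$, the test has level $\gamma$ when run at the nominal level $\gamma e^{-(1+\varepsilon)\Delta}$, but not when run at $\gamma e^{-(1-\varepsilon)\Delta}$.* ■

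The false rejections constructed in the proof occur simultaneously for all strengths up to $s$. Hence, for $\gamma<\gamma_0$, no threshold on $s_{max}$ restores the nominal level. The lower bound also applies to any implementation that replaces the supremum by the value at particular priors of the class.

The mechanism can be described informally. A few individuals survive against long odds and are then censored one at a time. To explain such data under the null hypothesis, the posterior curve must drop between their censoring times, and this requires prior mass there. But prior mass placed so late also counts as additional long-term survivors, which makes the null hypothesis less plausible. Only a small amount of it is useful, however large $s$ may be.

## 3. An example at a conventional level

The theorems concern small levels. The next example shows that the guarantee of [4] is lost at ordinary levels too.

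**Example 1.** Take $s=1$, two patients with follow-up times of 2 and 5 years, and the mean restricted to 5 years. *For every $\gamma\le0.04$, the non-coverage can be arbitrarily close to $25\gamma/24$.*

Put $a=2/5$ and $u=\sqrt\gamma\le1/5$. Suppose that both patients are censored, and let $\pi=\alpha(2,\infty)$. By (1), $S^*(2)\sim\mathrm{Beta}(2+\pi,1-\pi)$. The ratio $S^*(5)/S^*(2)$ is independent of $S^*(2)$ and stochastically larger than $q\sim\mathrm{Beta}(1,\pi)$. Since $\Gamma(1+\pi)\Gamma(1-\pi)\ge1$,
$$\Pi_\alpha(S^*(2)\le x)\le\frac{2^\pi x^{2+\pi}}{(1+\pi/2)(1+\pi)}\qquad(x\le1/2).$$
Differentiating the standard identity $E[z_1q+z_2(1-q)]^{-1-\pi}=z_1^{-1}z_2^{-\pi}$ in the direction $(1,1)$ gives
$$E[a+(1-a)q]^{-2-\pi}=a^{-\pi}(1+\pi/a)/(1+\pi).$$
Now $\mu_w(S^*)/5\ge aS^*(2)+(1-a)S^*(5)$, so for every prior
$$\Pi_\alpha(\mu_w(S^*)\le5u)\le u^2(2u/a)^\pi\frac{1+5\pi/2}{(1+\pi/2)(1+\pi)^2}\le\gamma .$$
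Let the true curve fall quickly to just below $5u/4$ at the start, and to just below $5u/6$ right after year 2, so that its restricted mean is at most $5u$. The credible set misses this value whenever both patients are censored. This has probability $S(2)S(5)$, which can be made arbitrarily close to $25\gamma/24$.

## 4. Conclusions

Under right censoring, the IDP upper probability behaves as a p-value on the logarithmic scale: its worst-case error is $\gamma^{1+o(1)}$ for any positive strength. The remaining inflation is nevertheless unbounded, and raising the strength does not change its leading exponent. The correction in Corollary 1 therefore acts on the level.

Our least favorable distributions are extreme, and their sample sizes depend on $s$ and $\gamma$. We have not made $\gamma_0$ explicit, and we do not decide whether some $s>1$ is valid at the 5% level. Nor do we decide whether the conservative bounds of [1, Theorem 5] are exactly valid.

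## 5. Supplementary material: proofs

Throughout, $\gamma$ is small, $J=\log\log L$ and $m=\lceil\sqrt{L\log L}\rceil$. Thus $\Delta\sim m\sqrt J$ and $m=o(\Delta)$. We use the classical fact that an integer $N$ has at most $e^{3\sqrt N}$ partitions [13, Chapter 14].

### 5.1. The lower bounds

Nothing asymptotic in $\gamma$ in this subsection depends on $s$. Fix $\varepsilon\in(0,1)$, and let
$$m_*=\lceil\sqrt{L/\log L}\rceil,\qquad H_i=K/\max(i,m_*),\qquad q_i=e^{-H_i}\qquad(1\le i\le m).$$
Choose $K$ so that $\varpi:=\prod_i(q_i/m)=\gamma e^{(1-\varepsilon/2)\Delta}$. Then $\sum_iH_i\sim L$, $\log(m/m_*)\sim J$ and $K\sim L/J$.

**Lemma 1.** *Let $g_1\le\dots\le g_m$ be the partial sums of independent unit-scale gamma variables with shapes $\beta_1>0$ and $\beta_2,\dots,\beta_m\ge0$. Uniformly in the shapes,*
$$\frac{E\big[\prod_ig_i\,;\ \sum_ig_i/q_i\le12m\big]}{E\prod_ig_i}\le\varpi\,e^{-(1-o(1))\Delta}.$$ ■

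*Proof.* The denominator is at least $Eg_1^m\ge\beta_1(m-1)!=\beta_1m^me^{-O(m)}$.

We split the numerator according to the nonincreasing sequence $k_i=\lfloor-\log g_i\rfloor$. The constraint implies
$$\sum_i(H_i-k_i)_+\le13m,\qquad k_i\ge K/m-\log(12m)-1=:e^{\kappa},\qquad \kappa\sim\tfrac12\log L. \tag{2}$$
Divide the indices into blocks. The first starts at 1, and a new one starts as soon as $k_i$ is at least 2 below its value at the start of the current block. Let $B$ be the number of blocks.

If a block other than the first starts with the value $k$, the increment of $g$ since the previous start lies in $[e^{-k}/5,e^{-k}]$. A gamma variable of shape $\beta$ lies in this interval with probability at most
$$e^{-k\beta}\log 5/\Gamma(\beta)\le2\beta e^{-k\beta}\le1/k .$$
The same estimate gives the bound $2\beta_1$ for $g_1$. By independence, each sequence contributes to the numerator at most
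$$2\beta_1\exp\Big(-\sum_ik_i-\kappa(B-1)\Big).\tag{3}$$

We claim that
$$\sum_i(k_i-H_i)+\kappa B\ge(1-o(1))\Delta.\tag{4}$$
Put $\omega=J^{1/4}$ and $\psi(x)=x_++\omega x_-$, and let $x_i$ be the value of $k$ at the start of the block containing $i$. By (2) and $|x_i-k_i|\le1$,
$$\sum_i(k_i-H_i)\ge\sum_i\psi(x_i-H_i)-O(\omega m),$$
and $\omega m=o(\Delta)$. Discard the indices below $m_*$, and cut the blocks further at the points $m_*(1+1/J)^j$. This adds $O(J^2)$ pieces, and $\kappa J^2=o(\Delta)$.

Consider a piece with $r$ indices, the largest being $i^*$. Its values $H_i$ are at least $\delta=K/(i^*)^2$ apart, and $\delta=o(\kappa)$. If $r_1$ of them lie below the common value $x_i$ and $r_2=r-r_1$ do not, then
$$\sum\psi(x_i-H_i)\ge\frac\delta2\big[(r_1-1)_+^2+\omega(r_2-1)_+^2\big]\ge\frac{\omega}{1+\omega}\,\frac\delta2\,(r-2)_+^2 .$$
By the arithmetic–geometric mean inequality and $\sqrt{\kappa\delta}=o(\kappa)$,
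$$\kappa+\sum\psi(x_i-H_i)\ge(1-o(1))\,r\sqrt{2\kappa\delta}\ge(1-o(1))\sqrt{2\kappa K}\sum_{i\text{ in the piece}}\frac1i .$$
Summing over the pieces gives $(1-o(1))\sqrt{2\kappa K}\,J\sim\Delta$, which proves (4).

There are $e^{O(\sqrt L)}$ sequences with $\sum k_i\le2L$. By (3) and the partition bound, the others contribute at most $\beta_1e^{-3L/2}$ in total. The numerator is thus at most $\beta_1\prod_iq_i\,e^{-(1-o(1))\Delta}$. ∎

*Proof of the lower bound in Theorem 2.* Let $N=m+s$ and $c_i=4+2(m-i)$. Let $S_2$ equal 1 on $[0,2]$, equal $q_i/N$ on $[c_i-1,c_i]$, vanish from $c_1+1$ on, and be linear in between.

Put $w_i=q_1/(4mq_i)$ and $u=\sum_iw_iq_i/N=q_1/(4N)$. Let $F_1$ spread mass $1/2-u$ uniformly on $[0,1]$, mass $w_i$ on $[c_i-1,c_i]$, and the rest on $[c_1+1,c_1+2]$. Then $\theta=1/2$.

The first group is uncensored. In the second, the follow-up time equals each $c_i$ with probability $N/(mn)$, and equals 1 otherwise. We let $n=n'\to\infty$ with everything else fixed.

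Let $\mathcal B$ be the event that, in the second group, exactly one individual is censored at each $c_i$, no death is observed after time 3, and at most $2N$ deaths are observed before it. These counts are asymptotically independent Poisson variables. The count at $c_i$ has mean $q_i/m$, the counts after time 3 have total mean $q_m\le1$, and the early deaths have mean at most $N$. Hence $\liminf P(\mathcal B)\ge\varpi/(2e)$.

Write $\bar S=S_2^*/S_2^*(1)$. Then
$$\theta^*\ge S_2^*(1)\Big(F_1^*[0,1]+\sum_iF_1^*[c_i-1,c_i]\,\bar S(c_i)\Big).$$
On data sets of probability tending to one, $S_2^*(1)\to1$ and the masses of $F_1^*$ tend to those of $F_1$. This holds in posterior probability, uniformly over priors of mass at most $s$. Up to a vanishing posterior probability, $\theta^*\le1/2$ therefore implies $\sum_iw_i\bar S(c_i)\le2u$, that is,
$$\sum_i\bar S(c_i)/q_i\le2m/N.\tag{5}$$

On $\mathcal B$, take a gamma process whose shape measure is $\alpha_2|_{(1,\infty)}+\sum_j\delta_{T_j}$. Let $g$ be its total mass and $g_i$ its mass beyond $c_i$, and tilt its law by $\prod_ig_i$. By (1), $(g_i/g)_i$ then has the posterior law of $(\bar S(c_i))_i$. It is independent of $g$, which is a gamma variable with mean at most $s+2N+m=3N$. So $g\le6N$ with probability at least $1/2$, and (5) has at most twice the probability bounded in Lemma 1.

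For $\gamma$ below a threshold depending only on $\varepsilon$, this bound is less than $\gamma/2$ for every prior. Thus for large $n$ the test rejects with probability at least $\varpi/6\ge\gamma e^{(1-\varepsilon)\Delta}$. ∎

*Proof of Theorem 1(ii).* Take $N=n$. Let $S$ have plateaus of heights $q_i/N$ and lengths proportional to $1/q_i$, ending at $c_m<\dots<c_1$, with $c_1$ the horizon. Let the intervals on which $S$ falls, including the initial one, be so short that together they contribute no more to $\mu_w(S)$ than the plateaus do. Then $\mu_w(S^*)\le\mu_w(S)$ implies (5) with $\bar S=S^*$.

Let follow-up be uniform on $\{c_1,\dots,c_m\}$. The event that one individual is censored at each $c_i$ and all the others die before the first plateau has limiting probability at least $\varpi/e$. On this event the preceding gamma argument applies, since $g$ has mean $n+s\le3N$ for large $n$. ∎

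### 5.2. Tools for the upper bounds

We condition on the follow-up times. From now on, constants $C$ and asymptotic terms may depend on $s$, but on no other feature of the problem.

Let $n_t$ and $n_t^+$ be the numbers at risk just before and just after $t$, and let $n_j=n_{T_j}$. The $n_j$ are distinct almost surely. Put
$$\Lambda=-\log S,\qquad A(t)=\int_{[t,\infty)}S\,dw,\qquad a_t=A(t)/n_t,\qquad a_j=a_{T_j}.$$
Integrals are restricted to $\{S>0\}$. Note that $\int A\,d\Lambda=\int S\Lambda\,dw<\infty$.

**Posterior jumps.** Suppose that $\alpha$ has finite support, disjoint from the observed times. By (1), $\Lambda^*=-\log S^*$ is a sum of independent jumps [12]. At $T_j$ the jump is $E_j/(n_j-1+\alpha(T_j,\infty))$, with $E_j$ standard exponential. At an atom $t$ of mass $\pi$ it is minus the logarithm of a $\mathrm{Beta}(r,\pi)$ variable, where $r=n_t+\alpha(t,\infty)$. For $r\ge1$ and $\pi\le1$, the density of this jump at $x$ is
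$$\frac{\Gamma(r+\pi)}{\Gamma(r)\Gamma(\pi)}e^{-rx}(1-e^{-x})^{\pi-1}\ \ge\ \frac{\pi\,re^{-rx}}{\max\{1,2r\min(1,x)\}}.\tag{6}$$
Here we used $1/\Gamma(\pi)\ge\pi$ and $\Gamma(r+\pi)\ge\Gamma(r+1)(r+1)^{\pi-1}$.

**Martingales.** For bounded predictable $\varphi\ge-1$, the process
$$\prod_{T_j\le t}(1+\varphi_{T_j})\exp\Big(-\int_0^t\varphi_vn_v\,d\Lambda(v)\Big)\tag{7}$$
is a nonnegative supermartingale [14, Chapter II]. The same holds when it is started at a stopping time. For an interval $I=(\sigma,\tau]$ between stopping times, define the concave function
$$\ell_I(\lambda)=\sum_{T_j\in I}\log(1+\lambda a_j)-\lambda\int_IA\,d\Lambda ,$$
with the value $-\infty$ if $n_t+\lambda A(t)<0$ somewhere on $I$. By (7), $e^{\ell_I(\lambda)}$ has conditional mean at most 1 given the data up to $\sigma$.

On $I$, let $\hat\Lambda(t)=\sum n_j^{-1}$ and $\hat v(t)=\sum n_j^{-2}$, both summed over $\sigma<T_j\le t$. Let $M(t)$ be either $\hat\Lambda(t)-\Lambda(t)+\Lambda(\sigma)$ under the sampling law, or $\sum(E_j-1)/n_j$ under the posterior. Then
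$$P\big(\exists t\in I:\ n_t\ge2\lambda,\ |M(t)|>x/\lambda+\lambda\hat v(t)\big)\le2e^{-x}\qquad(\lambda,x>0).\tag{8}$$
This follows from the maximal inequality for supermartingales. In the first case we use (7) with $\varphi=\pm\lambda/n_t$, and in both cases we use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$.

**Costs.** The *cost* of a statistic $p\in[0,1]$ is $\log E[(p+\gamma)^{-1}]$. It has three elementary properties.

- By Markov's inequality, $P(p\le\gamma)\le2\gamma e^{\rm cost}$.
- Setting $p=0$ on an event of probability $O(\gamma)$ adds $O(1)$ to $e^{\rm cost}$.
- If $p'$ has conditional cost at most $b$ given data that determine $p$, then the cost of $pp'$ exceeds that of $p$ by at most $b+\log3$. Indeed, $(p+\gamma)(p'+\gamma)\le3(pp'+\gamma)$.

The next lemma is a familiar consequence of log-concavity.

**Lemma 2.** *Let $V$ be a constant plus a finite linear combination of independent exponential variables, and suppose that $G=-\inf_{\lambda\ge0}\log Ee^{\lambda V}$ is finite. Then $P(V\ge0)\ge e^{-G}(2+G)^{-C}$.* ■

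*Proof.* We may assume that $P(V\ge0)=e^{-b}$ with $0<b<\infty$. The survival function of $V$ is log-concave [15], so $P(V\ge x)\le e^{-b-rx}$ for some $r>0$ and all $x$. Thus $V$ is stochastically smaller than $(E_0-b)/r$, with $E_0$ standard exponential. Taking $\lambda=rb/(1+b)$ gives $e^{-G}\le e(1+b)e^{-b}$. ∎

**Lemma 3.** *Let $w$ be any finite measure and let $I=(0,\tau]$, with $\tau\le\infty$ deterministic. For $T_j\in I$ put $u_j(\lambda)=\lambda a_j/(1+\lambda_+a_j)$. For fixed $\delta\ge0$ let*
$$G_\delta=\sup_{\lambda\in\mathbb R}\{\ell_I(\lambda)+\delta\|u(\lambda)\|_2\}.$$
*Then $E\min(e^{G_\delta},1/\gamma)\le e^{O(\sqrt L)}$.* ■

*Proof.* Write $\ell=\ell_I$. Expanding the logarithms in powers of $|u_j|$ gives, for $0<\eta<1$,
$$\ell((1-\eta)\lambda)\ge(1-\eta)\ell(\lambda)+\tfrac12\eta(1-\eta)\|u(\lambda)\|_2^2 .$$
Hence $G_\delta\le G_0/(1-\eta)+\delta^2/(2\eta)$. Taking $\eta=L^{-1/2}$, we see that it suffices to treat $G_0$.

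Let $\bar n_t=En_t$. Outside an event of probability $O(\gamma)$,
$$\gamma\bar n_t\le n_t\le\bar n_t/\gamma\qquad\text{whenever }n_t>0.\tag{9}$$
To see this, consider for each $i\in\mathbb Z$ the interval on which $2^i\le\bar n_t<2^{i+1}$. The extreme values of $n_t$ there are sums of independent Bernoulli variables with means in $[2^i,2^{i+1}]$. By the inequalities of Markov and Chebyshev, the upper bound fails there with probability at most $C\min(2^i,\gamma^22^{-i})$. The lower bound can fail only if $2^{i+1}>1/\gamma$, and then with probability at most $C2^{-i}$. Summing over $i$ proves (9).

Put $\Psi(\lambda)=\int_I\min(\lambda^2A^2/\bar n_t,\lambda A)\,d\Lambda$. If $\Psi\equiv0$, then $G_0=0$ almost surely. Otherwise choose $\lambda_0$ with $\Psi(\lambda_0)=\gamma^3$, and put $\lambda_1=\gamma^{-5}\lambda_0$, so that $\Psi(\lambda_1)\ge\gamma^{-2}$.

*Small $|\lambda|$.* Let $x_t=\lambda_0a_t$ where $n_t>0$, and $x_t=0$ elsewhere. For $|\lambda|\le\lambda_0$,
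$$\ell(\lambda)\le\Big|\sum_{T_j\in I}x_{T_j}-\int_Ix_tn_t\,d\Lambda\Big| .$$
Stop this martingale if $\int\min(x_t^2,x_t)n_t\,d\Lambda$ exceeds $\gamma^2$, which does not happen on (9). After stopping, its part with $x_t\le1$ has variance at most $\gamma^2$, and the rest has $L^1$ norm at most $2\gamma^2$. So $\sup_{|\lambda|\le\lambda_0}\ell\le1$ outside probability $O(\gamma)$.

*Large $|\lambda|$.* Apply (7) with $\varphi=\sqrt{(1+\lambda a_t)_+}-1$. It gives
$$E\exp\Big(\tfrac12\ell(\lambda)+\tfrac12\int_I\big(\sqrt{n_t+\lambda A}-\sqrt{n_t}\big)^2d\Lambda\Big)\le1 ,$$
where the exponential is read as 0 if $\ell(\lambda)=-\infty$. The integrand is at least $\frac16\min(\lambda^2A^2/n_t,|\lambda|A)$. For $\lambda=\pm\lambda_1$, the integral is therefore at least $1/(6\gamma)$ on (9). Outside probability $O(\gamma)$ we thus have $\ell(\pm\lambda_1)<0$, and by concavity $\ell<0$ for $|\lambda|\ge\lambda_1$.

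*The remaining range.* Cover it by the $O(L^2)$ points $\pm\lambda_0(1+1/L)^i$. By concavity and $\ell(0)=0$, outside the exceptional events $\min(G_0,L)$ is at most 1 plus the largest positive part of $\ell$ on this grid. Since $Ee^{\ell(\lambda)}\le1$, we conclude that $E\min(e^{G_0},1/\gamma)=O(L^2)$. ∎

### 5.3. The upper bound for one sample

Theorem 1(i) follows at once from the next statement.

**Proposition 1.** *Let $w$ have no atoms. There is a data-dependent $\alpha$ of mass $s$ and finite support such that $\Pi_\alpha(\mu_w(S^*)\le\mu_w(S))$ has cost at most $(1+o(1))\Delta$.* ■

*Proof.* We divide time into stages.

- The *first stage* ends at the deterministic time $\tau_1=\sup\{t:En_t\ge L^{20}\}$, and is empty if $n\le L^{20}/2$ or no such $t$ exists. By Chernoff's inequality, outside probability $O(\gamma)$ we have $n_t\ge L^{20}/2$ throughout this stage and $n_{\tau_1}^+\le2L^{20}$. We assume both.
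- The *middle stages* correspond to the values $y=2^im<2L^{20}$, $i\ge0$, in decreasing order. Stage $y$ ends as soon as $n_t^+\le y$, so $y<n_t\le2y$ throughout it.
- The *last stage* is the remaining time. It starts with at most $m$ individuals at risk.

For a stage $(\sigma,\tau]$, let $\xi(t)$ be the increment of $\Lambda^*-\Lambda$ over $(\sigma,t\wedge\tau]$. We say that the stage *succeeds* if
$$\int_\sigma^\infty e^{-\xi(t)}S\,dw\le A(\sigma).\tag{10}$$
This event is increasing in the jumps of the stage and does not depend on other jumps. Stages with $A(\sigma)=0$ succeed trivially. Our prior will force $S^*$ to vanish before $S$ does. If all stages succeed, backward induction then gives $\mu_w(S^*)\le A(0)=\mu_w(S)$.

We place atoms of total mass $o(1)$ in the stages, avoiding observed times. The remaining mass goes to time 0, where it only lowers $S^*$. In the first and middle stages each atom has mass $1/L$, and there will be $o(L)$ of them.

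For each stage we bound the posterior probability of success from below by a statistic that is known when the stage ends. The bound holds for any later prior mass up to 1. As there are $O(\log L)$ stages, it is enough to add up the conditional costs of these statistics.

**A linear form.** Let $I$ be a subinterval of the first stage or of a middle stage, with $a_0=\sup_Ia_t>0$. Put an atom at a time $t_0\in I$ at which $\rho=A(t_0)/a_0$ lies in $(n_{t_0}-1,n_{t_0}]$.

We replace each death jump by the smaller value $E_j/n_j$, and the jump at $t_0$ by $E_0/\rho$, with $E_0$ standard exponential. By (6), the latter replacement loses at most a factor $L^C$ in probability on events where $E_0\le\min(\rho,L^{21})$.

Let $\xi_I$ be the resulting increment process, started and frozen at the ends of $I$. Then
$$V:=\int\xi_I\,S\,dw=a_0E_0+\sum_{T_j\in I}a_jE_j-\int_IA\,d\Lambda .$$
Moreover,
$$-\log Ee^{\lambda V}\le\ell_I(-\lambda)\quad(0\le\lambda<1/a_0),\tag{11}$$
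and $Ee^{\lambda V}=\infty$ for larger $\lambda$.

**The first stage.** Take $I=(0,\tau_1]$ and $v(t)=\hat v(t)+n_t^{-2}$, so that $n_t^{-2}\le v(t)\le2/n_t$. Apply (8) for every integer $\lambda\ge L^9$, with $x=\lambda^{1/8}$, and at time $t$ use $\lambda=\lfloor1/(2\sqrt{v(t)})\rfloor$. Require also $E_0\le L^2$. Outside sampling and posterior events of probability at most $\gamma$ each, we obtain
$$\xi_I(t)^2\le Cn_t^{1/4}v(t)\le1\qquad(t\in I).$$

The set where $2^i\le n_{t\wedge\tau_1}<2^{i+1}$ has $S\,dw$-mass at most $2^{i+1}a_0$. By this and the Cauchy–Schwarz inequality, for large $L$,
$$\int\xi_I^2S\,dw\le C\sum_ja_jn_j^{-3/4}+C\int n_{t\wedge\tau_1}^{-7/4}S\,dw\le\Big(\sum_ja_j^2\Big)^{1/2}+a_0=:Q .$$
Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the stage succeeds if in addition $V\ge Q$.

By (11), $-\log Ee^{\lambda(V-Q)}\le G_1+1$, with $G_1$ as in Lemma 3. By Lemma 2, success has probability at least
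$$L^{-C}\big(e^{-G_1}(2+G_1)^{-C}-\gamma\big)_+ .$$
By Lemma 3, the cost is $O(\sqrt L)$.

**A middle stage.** Put $h=h_0\max\{(m/y)^{2/3},L^{-1/3}\}$, where $h_0$ is a small absolute constant. Note that $hy\ge h_0m$. Divide the stage into cells. A cell ends with the stage, or as soon as one of the following happens in it:

1. $\Lambda$ has grown by $h$.
2. There have been $\lceil hy\rceil$ deaths.
3. $A$ has been multiplied by $1-h$. This rule is dropped once it has been triggered $\lceil2h^{-1}\log(1/h)\rceil$ times.

There are at most $y$ deaths in the stage. The growth of $\Lambda$ exceeds $2+L/y$ with probability at most $4^ye^{-2y-L}\le\gamma$. Outside this event there are at most $B=\lceil C(L/y+\log L)/h\rceil$ cells, and
$$B\log L+h^2\min(y,L)\le C\big(m(m/y)^{1/3}+L^{1/3}\log^2L\big).\tag{12}$$

Let $A_b$ be the value of $A$ at the start of cell $b$. We may ignore cells with $A_b=0$. Put $G_b=\sup_{\lambda\ge0}\ell_b(-\lambda)$. Only $\lambda\le2y/A_b$ can contribute, and the slope of $\ell_b(-\lambda)$ is at most $hA_b$. A grid of spacing $1/(hA_b)$ therefore gives
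$$G_b\le2hy,\qquad E[e^{G_b}\mid\text{past}]\le e(1+2hy)\le L^C.\tag{13}$$

In a cell we have $\hat v\le2h/y$. Taking $\lambda=\frac14\sqrt{xy/h}$ in (8) gives
$$P\big(\sup|M|>5\sqrt{xh/y}\big)\le2e^{-x}\qquad(x\le4hy).\tag{14}$$
Let $W_b=(y/h)\sup M^2$, for the sampling version of $M$. Then $W_b\le4hy$, and (14) yields $E[e^{W_b/50}\mid\text{past}]\le3$.

Put $x_b=G_b+C\log L\le4hy$, with $C$ large. By (13) and Markov's inequality, $\sum_b(x_b+W_b)\le CL$ outside probability $O(\gamma)$.

Use the linear form $V_b$ of each cell, and write $\xi_b$ for its increment process. By Lemma 2, (11) and (14), with posterior probability at least $e^{-G_b}L^{-C}$ we have $V_b\ge0$, $E_0\le x_b$ and
$$\delta_b^2:=\sup\xi_b^2\le C(x_b+W_b)h/y\le Ch^2.\tag{15}$$
The constants in (15) are absolute, so we can choose $h_0$ to make $\delta_b\le1/5$. Suppose that these events hold in every cell.

Let $r_b=1-A_{b+1}/A_b$. Under the probability measure $S\,dw/A_b$ on the times after the start of cell $b$, the function $\xi_b$ has nonnegative mean. It is constant outside a set of mass $r_b$, so its variance is at most $4r_b\delta_b^2$. Consequently
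$$\int e^{-\xi_b}S\,dw\le A_b(1+4r_b\delta_b^2).$$
The cell itself contributes at least $e^{-\delta_b}r_bA_b$ to this integral. Hence the times after the cell contribute at most $A_b(1-r_b/2)$.

Let $z_b$ be the positive part of the relative excess of the left side of (10) over the right side, when the stage is started at cell $b$. It is zero after the last cell, and the last two estimates give
$$z_b\le4r_b\delta_b^2+(1-r_b/2)z_{b+1}.$$
Thus $z_1\le4\sum_b\omega_b\delta_b^2$, where $\omega_b=r_b\prod_{b'<b}(1-r_{b'}/2)$. These weights sum to at most 2. Each is at most $h$: we have $r_b\le h$ while rule 3 applies, and afterwards the product is at most $h$. By (15),
$$z_1\le z:=Ch^2\min(1,L/y).$$

Add one more atom just after the start of the stage, and require its jump to lie in $[z,z+1/y]$. By (6), this has probability at least $L^{-C}e^{-Cyz}$. Since $e^{-z}(1+z)<1$ and $w$ has no atoms, the stage succeeds if this atom is close enough to the start.

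Success therefore has probability at least $\exp(-\sum_bG_b-CB\log L-Cyz)$. By (13), its cost is at most a constant times (12). Summing over $y$ gives a total of $O(m)$.

**The last stage.** Let it start at $\sigma$ with $m_0\le m$ individuals. If $m_0=0$, an atom just after $\sigma$ suffices. Otherwise rank the individuals from the last to leave (rank 1) to the first (rank $m_0$).

The *level* $k_i$ of rank $i$ is the integer part of the growth of $\Lambda$ from $\sigma$ to its departure. Let $\nu_k=\#\{i:k_i\ge k\}$. Let $D_k$ be the number of deaths at level $k$, and $D=\sum_kD_k$. The sum $\sum_ik_i=\sum_{k\ge1}\nu_k$ is dominated by a $\mathrm{Gamma}(m)$ variable. So it is at most $L'=L+L^{3/4}$ outside probability $\gamma$.

Call the list of levels and death indicators the *pattern*. Given the individuals at risk at the start of level $k$, there are at most $\binom{\nu_k}{D_k}$ choices for those who die in it. This choice and the follow-up times determine who must survive the level. A given pattern thus has conditional probability at most
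$$\prod_{k\ge0}\binom{\nu_k}{D_k}e^{-\nu_{k+1}}\le\frac{m^De^{-\sum_ik_i}}{\prod_kD_k!}=:P_0 .$$
There are $2^me^{O(\sqrt L)}$ patterns with $\sum k_i\le L'$, so
$$E\big[P_0^{-1};\ \textstyle\sum k_i\le L'\big]\le e^{O(m)}.\tag{16}$$
It remains to obtain success with probability at least $P_0e^{-(1+o(1))\Delta}$.

*Choice of the atoms.* Put $\eta=\Delta/L$, and consider the grid $\{\lfloor e^{\eta(j+U)}\rfloor:j\in\mathbb Z\}$. Let $\bar\nu_k$ be the smallest grid point not below $\nu_k$, capped at $m_0$. For uniform $U\in[0,1]$, the mean of $\bar\nu_k$ is at most $\nu_k(e^\eta-1)/\eta$. We may therefore fix $U$ so that
$$\sum_{k\ge1}(\bar\nu_k-\nu_k)\le(\tfrac12+o(1))\Delta.\tag{17}$$

Let $\mathcal A=\{0,m_0\}\cup\{\bar\nu_k:k\ge1\}$. For $r\in\mathcal A$, put an atom of mass $\pi_r=\max(r,1)/(L\log L)$ just after the departure of rank $r+1$, or just after $\sigma$ if $r=m_0$. It is placed before the next observed time and before the level changes. We omit it if $r\ge1$ and rank $r+1$ is a death. The atom with $r=0$ sends $S^*$ to zero.

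Distinct elements $r<m_0$ of $\mathcal A$ have distinct levels $k_{r+1}$. Indeed, if $r'<r=\bar\nu_k$, then $r'<\nu_k\le r$, so $k_{r'+1}\ge k>k_{r+1}$.

The set $\mathcal A$ has $O(1/\eta)$ elements below $1/\eta$. It has at most $\eta^{-1}\log(m\eta)+2\sim J/\eta$ other elements, and for these $\log(2/\pi_r)\le(\frac12+o(1))\log L$. Hence $\sum_r\pi_r=o(1)$ and
$$\sum_{r\in\mathcal A}\log(2/\pi_r)\le(\tfrac12+o(1))\frac{J\log L}{\eta}=(\tfrac12+o(1))\Delta.\tag{18}$$

*The event.* List as $m_0=r_0>\dots>r_l=0$ the elements of $\mathcal A$ together with the numbers $r$ for which rank $r+1$ is a death. For $i<l$, let $\Sigma_i$ be the sum of the jumps associated with $r_0,\dots,r_i$. Require
$$k_{r_{i+1}+1}+2\le\Sigma_i<k_{r_{i+1}+1}+3\qquad(0\le i<l).\tag{19}$$
Then $\xi\ge1$ from the first atom on. So the stage succeeds if that atom is close enough to $\sigma$.

Tied censoring times can only reduce the number at risk at an atom, which makes its jump stochastically larger. We may thus take this number to be $r_i$. By (6), the density of $(\Sigma_i)$ on increasing sequences is at least
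$$\prod_{\text{deaths},\,i<l}r_i\ \prod_{r\in\mathcal A}\frac{\pi_r}2\ \exp\Big(-\sum_{i<l}(r_i-r_{i+1})\Sigma_i-\sum_{\text{atoms},\,i\ge1}\pi_{r_i}\Sigma_{i-1}\Big).$$
We bound the terms on the region (19).

- The product over deaths is at least $m^{D-1}m!/m^m=m^De^{-O(m)}$.
- The first sum is at most $3m+\sum_{k\ge1}\min\{r_i:r_i\ge\nu_k\}\le3m+\sum_{k\ge1}\bar\nu_k$.
- Each term of the second sum is at most 1, because $k_{r+1}\le L'/(r+1)$. So this sum is at most $m$.
- At most $D_k+1$ of the $\Sigma_i$ are confined to $[k+2,k+3)$. So the region has volume at least $\prod_k1/(D_k+1)!\ge2^{-m}/\prod_kD_k!$.

Together with (17) and (18), these bounds show that success has probability at least $P_0e^{-(1+o(1))\Delta}$. By (16), the last stage costs at most $(1+o(1))\Delta$. All the other stages together cost $O(m)=o(\Delta)$. ∎

### 5.4. The upper bound for two samples

We first bound the opposite tail for the first sample. Let $w$ have finite support, and put all the prior mass at one point beyond this support and beyond the data. Define
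$$p_1(w)=\Pi\big(\mu_w(S_1^*)\ge\mu_w(S_1)\big).$$
It does not depend on which such point is chosen. With $r_j=n_j-1+s$, the inequality $e^{-x}\ge1-x$ gives
$$\mu_w(S_1^*)-\mu_w(S_1)\ge V:=\int A\,d\Lambda-\sum_jA(T_j)E_j/r_j .$$
Since $n_j/r_j\le1+1/(sn_j)$, for $\lambda\ge0$ we have
$$-\log Ee^{\lambda V}\le\ell_{(0,\infty)}(\lambda)+\sum_j\frac{u_j(\lambda)}{sn_j}\le G_{2/s}.$$
By Lemmas 2 and 3, $p_1(w)$ has cost $O(\sqrt L)$, uniformly in $w$.

Now apply Proposition 1 to the second sample, with $w=F_1$. It provides a prior under which the event
$$\mathcal N=\Big\{\int S_2^*\,dF_1\le\theta\Big\}$$
has a posterior probability $p_2$ of cost at most $(1+o(1))\Delta$. All posterior draws $F_2^*$ are supported on one finite set. Put the prior mass of the first sample beyond this set and beyond the data.

If $\mathcal N$ occurs and $\int S_1^*\,dF_2^*\ge\int S_1\,dF_2^*$, then
$$\theta^*\le\int(1-S_1^*)\,dF_2^*\le\int(1-S_1)\,dF_2^*=\int S_2^*\,dF_1\le\theta\le\tfrac12 .$$
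Therefore $\bar p\ge p_2\bar p_1$, where $\bar p_1$ is the average of $p_1(F_2^*)$ over the posterior of the second sample conditioned on $\mathcal N$. We set $\bar p_1=1$ if $p_2=0$.

The averaging measure does not depend on the first sample. By Jensen's inequality, as in the averaging of p-values [16], $\bar p_1$ has conditional cost $O(\sqrt L)$ given the second sample. So $p_2\bar p_1$ has cost at most $(1+o(1))\Delta$, and
$$P(\bar p<\gamma)\le\gamma e^{(1+o(1))\Delta}.$$
This completes the proof of Theorem 2. ∎

## References

[1] F. Mangili, A. Benavoli, C. P. de Campos, M. Zaffalon, Reliable survival analysis based on the Dirichlet process, Biometrical J. 57 (2015) 1002–1019.

[2] A. Benavoli, F. Mangili, F. Ruggeri, M. Zaffalon, Imprecise Dirichlet process with application to the hypothesis test on the probability that $X\le Y$, arXiv:1402.2755.

[3] N. Gaffke, Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable, Mathematical Methods of Statistics 14 (2005) 451–467.

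[4] N. Vlassis, P. S. Thomas, An exact distribution-free test for means of nonnegative random variables, preprint (2026).

[5] J. Ming, A. Ramdas, Y. Shen, R. Wang, I. Waudby-Smith, A triply efficient finite-sample confidence interval for bounded means, arXiv:2607.18661.

[6] M. P. Fay, E. H. Brittain, M. A. Proschan, Pointwise confidence intervals for a survival distribution with small samples or heavy censoring, Biostatistics 14 (2013) 723–736.

[7] M. P. Fay, A. Mateja, M. C. Grieco, Comparing two survival functions at a fixed timepoint, arXiv:2607.28929.

[8] Y. Cui, J. Hannig, Nonparametric generalized fiducial inference for survival functions under censoring, Biometrika 106 (2019) 501–518.

[9] A. Ganesh, N. O'Connell, A large-deviation principle for Dirichlet posteriors, Bernoulli 6 (2000) 1021–1034.

[10] D. Belomestny, P. Ménard, A. Naumov, D. Tiapkin, M. Valko, Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms, arXiv:2304.03056.

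[11] V. Susarla, J. Van Ryzin, Nonparametric Bayesian estimation of survival curves from incomplete observations, J. of the American Statistical Association 71 (1976) 897–902.

[12] T. Ferguson, E. Phadia, Bayesian nonparametric estimation based on censored data, The Annals of Statistics 7 (1979) 163–186.

[13] T. M. Apostol, Introduction to Analytic Number Theory, Springer, 1976.

[14] P. K. Andersen, Ø. Borgan, R. D. Gill, N. Keiding, Statistical Models Based on Counting Processes, Springer, 1993.

[15] A. Prékopa, On logarithmic concave measures and functions, Acta Scientiarum Mathematicarum 34 (1973) 335–343.

[16] V. Vovk, R. Wang, Combining p-values via averaging, Biometrika 107 (2020) 791–808.
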